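\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sem}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Cfg}{\mathit{Cfg}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\FV}{\mathit{FV}}
\newcommand{\ral}{\Rightarrow^{\forall}}
\newcommand{\rex}{\Rightarrow^{\exists}}
\newcommand{\trans}{\Rightarrow_{\Sem}}
\newcommand{\seq}[4]{\Sem,#1\vdash_{#2}#3\ral #4}
\newcommand{\last}[1]{|#1|_{\rho}}
\newcommand{\defect}{\operatorname{def}}
\newcommand{\fstep}{\mathit{step}}
\newcommand{\fat}{\mathit{at}}
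\newcommand{\proofcase}[1]{\par\smallskip\noindent\textbf{#1:}}

\title{A Short Proof of Soundness and Relative Completeness\\
for All-Path Reachability Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of all-path
reachability logic, for the original proof system and under the original
assumptions. The system is sound for every weakly well-defined unconditional
semantics. It is complete relative to the first-order theory of the
configuration model when the semantics is finite and the model has arithmetic
and an injective numbering of configurations. For soundness, we fix one
terminating execution and replace each pattern by the last position at which it
holds. Each sequent then becomes a single inequality, and the Circularity rule
becomes a cancellation. For completeness, we define one pattern, describing the
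executions that have not yet met the postcondition, and insert it into a fixed
derivation of nine inferences.
\end{abstract}

\section{Introduction}\label{sec:introduction}

An operational semantics says how programs run. Reachability logic
\cite{RS12,RSCM13} lets the same definition serve for verification: a fixed set
of proof rules derives partial-correctness properties from the reduction rules
of the language. Its metatheory is therefore developed only once, and every
verifier built on the logic depends on it. This is a good reason to want that
metatheory in a form that is quick to check.

The version of the logic for non-deterministic languages is due to
\c{S}tef\u{a}nescu, Ciob\^ac\u{a}, Mereuta, Moore, Ro\c{s}u and
\c{S}erb\u{a}nu\c{t}\u{a}~\cite{APRL}. Its statements are rules
$\varphi\ral\varphi'$, meaning that every terminating execution which starts in
$\varphi$ passes through $\varphi'$. Their main theorem is that derivability
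from a semantics $\Sem$ coincides with validity:
\[
\Sem\vdash\varphi\ral\varphi'
\qquad\text{iff}\qquad
\Sem\models\varphi\ral\varphi' .
\]
Soundness, from left to right, assumes that $\Sem$ is weakly well-defined: a
reduction rule whose left-hand side matches can always be applied.
Completeness, from right to left, is relative to first-order truth in the
configuration model. It also assumes that $\Sem$ is finite, and that the model
contains arithmetic and an injective map from configurations to numbers.

The soundness proof in \cite{APRL} uses a family of satisfaction relations
indexed by a bound on the length of paths. Its induction hypothesis quantifies
over this bound, the \textsc{Circularity} case needs a second induction, and the
\textsc{Transitivity} case cuts the path and branches on where the cut falls.
The completeness proof has eleven lemmas, organized around a predicate that
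quantifies over all terminating executions. Later papers give short arguments
for related calculi, but those calculi have other rules, infinite derivations,
or arbitrary sets in place of formulae (Section~\ref{sec:related}). Here we keep
the logic unchanged (Sections~\ref{sec:ml}--\ref{sec:system}) and shorten both
halves of the proof.

For soundness (Section~\ref{sec:soundness}), fix one terminating execution and
write $|\varphi|$ for the \emph{last} position at which $\varphi$ holds. Every
occurrence of $\varphi$ has an occurrence of $\varphi'$ at or after it exactly
when
\[
|\varphi|\le|\varphi'| .
\]
Reachability has become an order between numbers. Disjunction and existential
quantification are maxima, \textsc{Transitivity} chains two inequalities, and
\textsc{Circularity} is the fact that $x\le\max(e,x-1)$ implies $x\le e$.

For completeness (Section~\ref{sec:completeness}), we reason forward from
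$\varphi$. Call a configuration \emph{pending} if an execution from $\varphi$
arrives at it without meeting $\varphi'$. By construction, a successor of a
pending configuration is pending or satisfies $\varphi'$. Validity of
$\varphi\ral\varphi'$ says that no pending configuration is stuck. These two
facts are the premises of the \textsc{Step} rule, and one application of it
suffices.

\paragraph{Contributions}
The theorem belongs to \cite{APRL}. We contribute the following proofs of it.
\begin{enumerate}
\item A proof of soundness, for any weakly well-defined $\Sem$, by one induction
on derivations over one fixed path. It has no inner induction and never passes
to a suffix. Only the \textsc{Step} case mentions transitions.
\item A proof of relative completeness, under the finiteness and coding
assumptions above, from one definability lemma and a derivation of nine
inferences. It combines classical ingredients, credited in
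Section~\ref{sec:related}. It also shows that, under these assumptions,
\textsc{Abstraction} is never needed to derive a valid rule.
\end{enumerate}
The two proofs share one lemma, which unfolds the premises of \textsc{Step}.
The only result we quote without proof is the Chinese remainder theorem.

\section{Topmost Matching Logic}\label{sec:ml}

We recall the assertion language of \cite{RES10,APRL}. Its parameters are a
many-sorted signature $\Sigma$ with a sort $\Cfg$, a set $\Var$ with infinitely
many variables of each sort, and a $\Sigma$-algebra $\cT$. The elements of $\cT$
of sort $\Cfg$ are the \emph{configurations}. We use $\gamma$ for configurations
and $\rho$ for valuations $\Var\to\cT$.

\begin{definition}[\cite{RES10}]
\textbf{Patterns} are built like the formulae of first-order logic (FOL) with
equality over $\Sigma$, with one further kind of atom: any term $\pi$ of sort
$\Cfg$, called a \textbf{basic pattern}. We put $(\gamma,\rho)\models\pi$ iff
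$\gamma=\rho(\pi)$. The other atoms, the connectives and the quantifiers have
their usual meaning in $\cT$, with $\gamma$ held fixed. The notation
$\models\varphi$ means that every pair $(\gamma,\rho)$ satisfies $\varphi$.
\end{definition}

For readability we sometimes write the basic pattern $\pi$ as $\square=\pi$,
where $\square$ stands for the current configuration. Satisfaction of $\varphi$
depends on $\rho$ only through the set $\FV(\varphi)$ of its free variables.

Let $c$ be a variable of sort $\Cfg$ that does not occur in $\varphi$. We write
$\varphi[c]$ for the FOL formula in which each basic pattern $\pi$ of $\varphi$
is replaced by $c=\pi$; this is $\varphi[c/\square]$ in \cite{APRL}. Then
\begin{equation}\label{eq:subst}
\rho\models\varphi[c]\qquad\text{iff}\qquad(\rho(c),\rho)\models\varphi .
\end{equation}
Indeed, this is the definition when $\varphi$ is an atom, and it is preserved by
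connectives and by quantifiers over variables other than $c$.

\section{Specifying Reachability}\label{sec:reachability}

Both the language semantics and the program properties are given by pairs of
patterns.

\begin{definition}[\cite{APRL}]\label{def:system}
A \textbf{reachability system} $\Sem$ is a set of pairs of patterns, written
$\varphi_l\rex\varphi_r$. We call $\gamma'$ a \textbf{successor} of $\gamma$,
and write $\gamma\trans\gamma'$, if $(\gamma,\rho)\models\varphi_l$ and
$(\gamma',\rho)\models\varphi_r$ for some rule of $\Sem$ and some $\rho$. The
system is \textbf{weakly well-defined} if, for each of its rules,
$(\gamma,\rho)\models\varphi_l$ implies that $(\gamma',\rho)\models\varphi_r$
for some $\gamma'$. A \textbf{path} is a finite sequence
$\gamma_0\trans\cdots\trans\gamma_n$ with $n\ge0$. It is \textbf{complete} if it
cannot be extended, that is, if $\gamma_n$ has no successor.
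\end{definition}

\begin{definition}[\cite{APRL}]\label{def:valid}
An \textbf{all-path reachability rule} is a pair of patterns, written
$\varphi\ral\varphi'$. It is \textbf{valid}, written
$\Sem\models\varphi\ral\varphi'$, if for each complete path
$\gamma_0\trans\cdots\trans\gamma_n$ and each $\rho$ with
$(\gamma_0,\rho)\models\varphi$, some $i\le n$ has
$(\gamma_i,\rho)\models\varphi'$.
\end{definition}

The two sides of a rule may share free variables, and a configuration may have
infinitely many successors. As in \cite{APRL}, the system $\Sem$ is weakly
well-defined throughout.

\section{Reachability Proof System}\label{sec:system}

\begin{figure}[t]
\small
\begin{gather*}
\textsc{Step}\quad
\frac{\begin{array}{l}
\models\varphi\to\bigvee_{\varphi_l\rex\varphi_r\,\in\,\Sem}
   \exists\FV(\varphi_l)\ \varphi_l\\[.5ex]
\models\bigl(\exists c\,(\varphi[c]\land\varphi_l[c])\bigr)\land\varphi_r
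   \to\varphi'\quad\text{for each }\varphi_l\rex\varphi_r\in\Sem
\end{array}}
{\seq{\cA}{\cC}{\varphi}{\varphi'}}
\\[2ex]
\textsc{Axiom}\quad
\frac{\varphi\ral\varphi'\in\cA}{\seq{\cA}{\cC}{\varphi}{\varphi'}}
\qquad\qquad
\textsc{Reflexivity}\quad
\frac{}{\seq{\cA}{\emptyset}{\varphi}{\varphi}}
\\[2ex]
\textsc{Transitivity}\quad
\frac{\seq{\cA}{\cC}{\varphi_1}{\varphi_2}\qquad
      \seq{\cA\cup\cC}{\emptyset}{\varphi_2}{\varphi_3}}
     {\seq{\cA}{\cC}{\varphi_1}{\varphi_3}}
\\[2ex]
\textsc{Case Analysis}\quad
\frac{\seq{\cA}{\cC}{\varphi_1}{\varphi}\qquad
      \seq{\cA}{\cC}{\varphi_2}{\varphi}}
     {\seq{\cA}{\cC}{\varphi_1\lor\varphi_2}{\varphi}}
\\[2ex]
\textsc{Abstraction}\quad
\frac{\seq{\cA}{\cC}{\varphi}{\varphi'}\qquad X\cap\FV(\varphi')=\emptyset}
     {\seq{\cA}{\cC}{\exists X\,\varphi}{\varphi'}}
\\[2ex]
\textsc{Consequence}\quad
\frac{\models\varphi_1\to\varphi_1'\qquad
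      \seq{\cA}{\cC}{\varphi_1'}{\varphi_2'}\qquad
      \models\varphi_2'\to\varphi_2}
     {\seq{\cA}{\cC}{\varphi_1}{\varphi_2}}
\\[2ex]
\textsc{Circularity}\quad
\frac{\seq{\cA}{\cC\cup\{\varphi\ral\varphi'\}}{\varphi}{\varphi'}}
     {\seq{\cA}{\cC}{\varphi}{\varphi'}}
\end{gather*}
\caption{The proof system of \cite{APRL}. In \textsc{Step}, the variable $c$ is
fresh, and each rule of $\Sem$ is renamed so that it shares no free variable
with $\varphi$ or $\varphi'$.}\label{fig:system}
\end{figure}

The eight proof rules appear in Fig.~\ref{fig:system}. A sequent
$\seq{\cA}{\cC}{\varphi}{\varphi'}$ carries two sets of all-path rules. The
\emph{axioms} $\cA$ can be used at once. The \emph{circularities} $\cC$ become
usable when \textsc{Transitivity} moves them into $\cA$. We write
$\Sem\vdash\varphi\ral\varphi'$ when the sequent with $\cA=\cC=\emptyset$ has a
finite derivation. Premises that begin with $\models$ are side conditions about
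truth in $\cT$. If $\Sem$ is infinite, the disjunction in \textsc{Step} is read
as an infinite disjunction.

We will need the side conditions of \textsc{Step} only in the following form.

\begin{lemma}\label{lem:step}
Let $\Sem$ be weakly well-defined. The premises of \textsc{Step} hold for
$\varphi$ and $\varphi'$ iff, whenever $(\gamma,\rho)\models\varphi$,
\begin{enumerate}
\item[(a)] $\gamma$ has a successor, and
\item[(b)] every successor $\gamma'$ of $\gamma$ has
$(\gamma',\rho)\models\varphi'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The disjunction in the first premise holds at $\gamma$ iff $\gamma$ satisfies
some $\varphi_l$ under some valuation. This is necessary for $\gamma$ to have a
successor, and by weak well-definedness it is sufficient. So the first premise
is (a).

By \eqref{eq:subst}, the premise for the rule $\varphi_l\rex\varphi_r$ says
that, for all $\gamma$, $\gamma'$ and $\rho$,
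\[
(\gamma,\rho)\models\varphi,\quad
(\gamma,\rho)\models\varphi_l,\quad
(\gamma',\rho)\models\varphi_r
\qquad\text{imply}\qquad
(\gamma',\rho)\models\varphi' .
\]
The rule shares no free variable with $\varphi$ or $\varphi'$. The statement is
therefore unchanged if $\varphi_l$ and $\varphi_r$ are evaluated under a second,
independently chosen valuation. Taken over all rules of $\Sem$, this is (b).
\end{proof}

\section{Soundness}\label{sec:soundness}

In this section $\Sem$ may be infinite and $\cT$ is arbitrary.

\begin{theorem}[Soundness]\label{thm:soundness}
Let $\Sem$ be weakly well-defined. If $\Sem\vdash\varphi\ral\varphi'$, then
$\Sem\models\varphi\ral\varphi'$.
\end{theorem}

\begin{proof}
Fix a complete path $\gamma_0\trans\cdots\trans\gamma_n$ for the rest of the
section. We compute in $\mathbb{Z}\cup\{-\infty\}$, with $\max\emptyset=-\infty$
and $-\infty-1=-\infty$. The \emph{last position} of a pattern $\psi$ under
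$\rho$ is
\[
\last{\psi}=\max\{\,i\mid(\gamma_i,\rho)\models\psi\,\}.
\]
It suffices to prove $\last{\varphi}\le\last{\varphi'}$ for all $\rho$. For then
$(\gamma_0,\rho)\models\varphi$ gives $\last{\varphi'}\ge\last{\varphi}\ge0$, so
$\varphi'$ holds somewhere on the path.

To account for $\cA$ and $\cC$, define the \emph{defect} of a set $\cR$ of
all-path rules by
\[
\defect(\cR)=\max\bigl\{\,\last{\psi}\;\bigm|\;
\psi\ral\psi'\in\cR,\ \ \rho\text{ a valuation},\ \
\last{\psi}\ge\last{\psi'}\,\bigr\}.
\]
It is the last position at which the left side of some rule holds with no
strictly later occurrence of its right side. The maximum exists because all
values lie in $\{-\infty,0,\dots,n\}$. Directly from the definition,
$\defect(\emptyset)=-\infty$, the defect of $\cR\cup\cR'$ is the larger of the
two defects, and for every $k\in\mathbb{Z}\cup\{-\infty\}$,
\begin{equation}\label{eq:defect}
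\defect(\cR)\le k
\quad\text{iff}\quad
\last{\psi}\le\max(\last{\psi'}-1,\ k)
\ \text{ for all }\psi\ral\psi'\in\cR\text{ and all }\rho .
\end{equation}
The required inequality is now the case $\cA=\cC=\emptyset$ of
Lemma~\ref{lem:soundness} below.
\end{proof}

\begin{lemma}\label{lem:soundness}
Suppose that $\seq{\cA}{\cC}{\varphi}{\varphi'}$ is derivable. Let $\delta=0$ if
$\cC$ is empty and $\delta=1$ otherwise, and let
$e=\max(\defect(\cA),\ \defect(\cC)-1)$. Then, for every $\rho$,
\[
\last{\varphi}\le\max(\last{\varphi'}-\delta,\ e).
\]
\end{lemma}

\begin{proof}
We use induction on the derivation. Patterns are named as in
Fig.~\ref{fig:system}, and $\delta$ and $e$ always belong to the conclusion of
the last inference.

\proofcase{Circularity}
Let $x=\defect(\{\varphi\ral\varphi'\})$. The premise has a non-empty set of
circularities, so the induction hypothesis reads
\[
\last{\varphi}\le\max(\last{\varphi'}-1,\ e,\ x-1)\qquad\text{for all }\rho .
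\]
By \eqref{eq:defect}, this says $x\le\max(e,x-1)$. Since $x$ is $-\infty$ or an
integer, $x\le e$. By \eqref{eq:defect} again,
$\last{\varphi}\le\max(\last{\varphi'}-1,\ e)$, which suffices as $\delta\le1$.

\proofcase{Transitivity}
The two induction hypotheses are
\[
\last{\varphi_1}\le\max(\last{\varphi_2}-\delta,\ e)
\qquad\text{and}\qquad
\last{\varphi_2}\le\max(\last{\varphi_3},\ \defect(\cA),\ \defect(\cC)).
\]
We have $\defect(\cC)-\delta=\defect(\cC)-1$, both sides being $-\infty$ when
$\cC$ is empty. Subtracting $\delta$ from the second inequality thus gives
$\last{\varphi_2}-\delta\le\max(\last{\varphi_3}-\delta,\ e)$. Substitute this
into the first.

\proofcase{Step}
There is nothing to prove unless $i=\last{\varphi}$ is finite. By
Lemma~\ref{lem:step}, $\gamma_i$ has a successor, so $i<n$ because the path is
complete. The same lemma gives $(\gamma_{i+1},\rho)\models\varphi'$. Hence
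$\last{\varphi}\le\last{\varphi'}-1$.

\proofcase{Reflexivity}
Here $\delta=0$ and the two patterns are equal.

\proofcase{Axiom}
Apply \eqref{eq:defect} with $\cR=\cA$ and $k=e$.

\proofcase{Consequence}
The side conditions give $\last{\varphi_1}\le\last{\varphi_1'}$ and
$\last{\varphi_2'}\le\last{\varphi_2}$. Chain these with the induction
hypothesis.

\proofcase{Case Analysis}
We have $\last{\varphi_1\lor\varphi_2}=\max(\last{\varphi_1},\last{\varphi_2})$,
and the induction hypotheses give the required bound on each term.

\proofcase{Abstraction}
We have $\last{\exists X\,\varphi}=\max_{\rho'}|\varphi|_{\rho'}$, where $\rho'$
ranges over the valuations that agree with $\rho$ outside $X$. The side
condition gives $|\varphi'|_{\rho'}=\last{\varphi'}$, so the induction
hypothesis at $\rho'$ gives the required bound on each term.
\end{proof}

\begin{remark}
Lemma~\ref{lem:soundness} also yields the auxiliary statement that \cite{APRL}
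proves about non-empty $\cA$ and $\cC$. Suppose that the rules of $\cA$ hold,
with at least one step taken, on all complete paths no longer than ours. Suppose
that those of $\cC$ hold in the same sense on all strictly shorter ones. Applied
to suffixes, these assumptions give $\defect(\cA)=-\infty$ and
$\defect(\cC)\le0$, so $e<0$. Hence $(\gamma_0,\rho)\models\varphi$ implies
$\last{\varphi'}\ge\delta$.
\end{remark}

\section{Relative Completeness}\label{sec:completeness}

Completeness is relative because a derivation may use any side condition that is
true in $\cT$. We work under the hypotheses of \cite{APRL}:
\begin{center}
\fbox{\begin{tabular}{l}
\underline{\textsf{Framework:}}\\
(F1) $\Sem$ has finitely many rules.\\
(F2) $\Sigma$ has a sort $\Nat$ with $0$, $1$, $+$, $\times$, interpreted in
$\cT$ as standard arithmetic.\\
(F3) $\Sigma$ has a symbol $\alpha:\Cfg\to\Nat$, interpreted in $\cT$ as an
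injection.
\end{tabular}}
\end{center}

\begin{theorem}[Relative Completeness]\label{thm:completeness}
Let $\Sem$ be weakly well-defined and assume \textup{(F1)--(F3)}. If
$\Sem\models\varphi\ral\varphi'$, then $\Sem\vdash\varphi\ral\varphi'$.
\end{theorem}

Fix $\varphi$ and $\varphi'$. A configuration $\gamma$ is \textbf{pending under
$\rho$} if there is a path $\gamma_0\trans\cdots\trans\gamma_n=\gamma$ such that
\[
(\gamma_0,\rho)\models\varphi
\qquad\text{and}\qquad
(\gamma_i,\rho)\not\models\varphi'\ \text{ for all }i\le n .
\]
The path need not be complete. We first transcribe this definition as a pattern
$I$, which is the only use of (F1)--(F3). We then use $I$ as an invariant.

\subsection{Encoding Pending Configurations in FOL}

\begin{lemma}\label{lem:pending}
Under \textup{(F1)--(F3)} there is a pattern $I$ such that
$(\gamma,\rho)\models I$ iff $\gamma$ is pending under $\rho$.
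\end{lemma}

\begin{proof}
We use G\"odel's coding of sequences: for any $k_0,\dots,k_n\in\Nat$ there are
$a,b\in\Nat$ such that each $k_i$ is the remainder of $a$ modulo
$m_i=1+(i+1)b$. To see this, let $b$ be a multiple of $n!$ larger than every
$k_i$. A prime dividing $m_i$ and $m_j$, where $i<j\le n$, divides $(j-i)b$. As
$j-i$ divides $b$, the prime divides $b$, which contradicts
$m_i\equiv1\pmod b$. So the $m_i$ are pairwise coprime, and the Chinese
remainder theorem gives an $a\in\Nat$ with $a\equiv k_i\pmod{m_i}$ for all $i$.
Finally, $k_i<m_i$.

Choose distinct variables $a,b,n,i,q$ of sort $\Nat$ and $c,d$ of sort $\Cfg$,
none occurring in $\varphi$, $\varphi'$ or $\Sem$. The relations $\le$ and $<$
are definable from $+$ and $1$. Put
\begin{align*}
\fstep(c,d)\ &\equiv\ \bigvee_{\varphi_l\rex\varphi_r\,\in\,\Sem}
  \exists\bigl(\FV(\varphi_l)\cup\FV(\varphi_r)\bigr)\
  (\varphi_l[c]\land\varphi_r[d]),\\
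\fat(i,c)\ &\equiv\ \alpha(c)<1+(i+1)\times b\ \land\
  \exists q\ \bigl(a=q\times(1+(i+1)\times b)+\alpha(c)\bigr).
\end{align*}
The first is a finite formula by (F1). By \eqref{eq:subst} and
Definition~\ref{def:system}, it says that $d$ is a successor of $c$. The second
says that $\alpha(c)$ is entry $i$ of the sequence coded by $a,b$. Now let
\begin{align*}
I\ \equiv\ \exists a,b,n\ \ \forall i\le n\ \ \exists c\ \Bigl(\
 &\fat(i,c)\ \land\ \neg\varphi'[c]\ \land\ (i=0\to\varphi[c])\
   \land\ (i=n\to\square=c)\\
 &\land\ \bigl(i<n\to\exists d\ (\fat(i+1,d)\land\fstep(c,d))\bigr)\Bigr).
\end{align*}
The free variables of $\varphi$ and $\varphi'$ remain free in $I$, so they keep
the values given by $\rho$.

Suppose $(\gamma,\rho)\models I$ and fix witnesses $a,b,n$. For each $i\le n$,
let $\gamma_i$ be a witness for $c$. Since $\alpha$ is injective, the witness for
$d$ at $i<n$ must be $\gamma_{i+1}$. The conjuncts then say that
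$\gamma_0,\dots,\gamma_n$ avoids $\varphi'$, starts in $\varphi$, ends at
$\gamma$, and is a path. So $\gamma$ is pending under $\rho$.

Conversely, given such a path, let $a,b$ code
$\alpha(\gamma_0),\dots,\alpha(\gamma_n)$. At each $i$, take $c=\gamma_i$ and,
if $i<n$, take $d=\gamma_{i+1}$. This shows $(\gamma,\rho)\models I$.
\end{proof}

\subsection{Deriving Valid Rules}

\begin{proof}[Proof of Theorem~\ref{thm:completeness}]
Assume $\Sem\models\varphi\ral\varphi'$ and take $I$ from
Lemma~\ref{lem:pending}. We observe three facts.
\begin{enumerate}
\item[(i)] $\models\varphi\to I\lor\varphi'$. A configuration that satisfies
$\varphi$ but not $\varphi'$ is pending, by the path with $n=0$.
\item[(ii)] If $(\gamma,\rho)\models I$, then $\gamma$ has a successor.
Otherwise the path showing that $\gamma$ is pending would be complete, start in
$\varphi$ and avoid $\varphi'$, contrary to validity.
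\item[(iii)] If $(\gamma,\rho)\models I$ and $\gamma\trans\gamma'$, then
$(\gamma',\rho)\models I\lor\varphi'$. Unless $(\gamma',\rho)\models\varphi'$,
appending $\gamma'$ to the path for $\gamma$ shows that $\gamma'$ is pending.
\end{enumerate}
Let $\mu$ be the rule $I\ral\varphi'$. The following table, in which each row is
a sequent, is a derivation of $\Sem\vdash\varphi\ral\varphi'$.
\[
\begin{array}[b]{r@{\qquad}c@{\qquad}c@{\qquad}r@{\ }c@{\ }l@{\qquad}l}
 &\cA&\cC& & & & \\ \hline
1&\emptyset&\{\mu\}&I&\ral&I\lor\varphi'&
   \text{\textsc{Step}, by (ii), (iii) and Lemma~\ref{lem:step}}\\
2&\{\mu\}&\emptyset&I&\ral&\varphi'&\textsc{Axiom}\\
3&\{\mu\}&\emptyset&\varphi'&\ral&\varphi'&\textsc{Reflexivity}\\
4&\{\mu\}&\emptyset&I\lor\varphi'&\ral&\varphi'&
   \text{\textsc{Case Analysis}, 2, 3}\\
5&\emptyset&\{\mu\}&I&\ral&\varphi'&\text{\textsc{Transitivity}, 1, 4}\\
6&\emptyset&\emptyset&I&\ral&\varphi'&\text{\textsc{Circularity}, 5}\\
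7&\emptyset&\emptyset&\varphi'&\ral&\varphi'&\textsc{Reflexivity}\\
8&\emptyset&\emptyset&I\lor\varphi'&\ral&\varphi'&
   \text{\textsc{Case Analysis}, 6, 7}\\
9&\emptyset&\emptyset&\varphi&\ral&\varphi'&
   \text{\textsc{Consequence}, 8, by (i)}
\end{array}\qedhere
\]
\end{proof}

Together with Theorem~\ref{thm:soundness}, the table gives a normal form.

\begin{corollary}
Let $\Sem$ be weakly well-defined and assume \textup{(F1)--(F3)}. Whenever
$\Sem\vdash\varphi\ral\varphi'$, it has a derivation of nine inferences that
uses \textsc{Step} once, \textsc{Circularity} once, and no
\textsc{Abstraction}.
\end{corollary}

The count does not include the work of establishing the side conditions, which
is left to the oracle for $\cT$, as in any relative completeness theorem.

\section{Related Work}\label{sec:related}

The logic, the two theorems and their hypotheses come from \cite{APRL}, and
\textsc{Circularity} comes from Ro\c{s}u and \c{S}tef\u{a}nescu~\cite{RS12}. We
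also follow \cite{APRL} in requiring progress when $\cC$ is non-empty, in the
reading of \textsc{Step} recorded in Lemma~\ref{lem:step}, and in coding paths
with $\fstep$, $\alpha$ and G\"odel's $\beta$ function.

The soundness argument of \cite{APRL} is a form of step indexing~\cite{AM01},
and \textsc{Circularity} resembles the L\"ob rule for Nakano's ``later''
modality~\cite{Nak00}. Numerical truth values are familiar in that setting.
Clouston and Gor\'e~\cite{CG15} describe them, and they argue with the last
world that refutes a formula. Our defect is such a last refuter, and the
cancellation in the \textsc{Circularity} case is the usual reason why the L\"ob
rule holds. The step for which we know no precedent in reachability logic is to
fix the path and assign a number to each \emph{pattern}. This turns reachability
itself into $\le$, and so removes the reasoning about paths from seven of the
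eight cases.

The use of an invariant in rows 2--6 of our table is described in
\cite[Section~5]{APRL} as a way of verifying loops. Rusu and Nowak
\cite[Lemmas~3 and~5]{RN19} isolate conditions (i)--(iii) and deduce
completeness of their own calculi from them. Theirs is the closest completeness
argument to ours. Their assertions are arbitrary state predicates, so
definability does not arise. Their invariant, like the one in \cite{APRL}, is
defined by quantifying over the executions that leave a state. Ours asserts the
existence of one path into the state, so (i) and (iii) hold by construction and
(ii) restates validity. Taking the reachable states as an invariant and coding
them arithmetically is a classical method. Compare the strongest postconditions
of Cook~\cite{Cook78} and the completeness proof for invariance of Manna and
Pnueli~\cite{MP89}.

\paragraph{Other language-independent proof systems}
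Moore, Pe\~na and Ro\c{s}u~\cite{MPR18} verify programs by a coinduction
principle over arbitrary state predicates, and show that this approach subsumes
reachability logic. Ciob\^ac\u{a} and Lucanu~\cite{CL18} prove soundness and
completeness for possibly infinite derivations, and add a guarded rule that
folds such derivations into finite ones. The simplest calculus of \cite{RN19}
has one coinductive rule, and its authors report that soundness becomes harder
to prove as their calculi become more inductive and compositional. Kojima and
Nishida~\cite{KN26} give a cyclic system for abstract reduction systems without
cut, the counterpart of \textsc{Transitivity}. The proofs above apply directly
to Fig.~\ref{fig:system}, with its finite derivations, first-order patterns,
unrestricted \textsc{Transitivity} and nested circularities. They need no
translation into another calculus and no fixed-point theory.

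\section{Conclusion and Future Work}

For a weakly well-defined semantics, soundness of all-path reachability logic
comes down to one inequality between last positions on a path. For a finite
semantics over a model with arithmetic and an injective numbering of
configurations, relative completeness comes down to one definable invariant and
nine inferences.

The original soundness proof has been mechanized in Coq, and ours has not. Its
cases are mostly arithmetic with maxima, which should suit a proof assistant.
Like \cite{APRL}, we treat only reduction rules without reachability premises.
We have not examined whether last positions also simplify the conditional
setting of \cite{RSCM13}.

\begin{thebibliography}{99}

\bibitem{AM01}
A.~W. Appel and D.~McAllester.
An indexed model of recursive types for foundational proof-carrying code.
\emph{ACM TOPLAS}, 23(5):657--683, 2001.

\bibitem{CL18}
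\c{S}.~Ciob\^ac\u{a} and D.~Lucanu.
A coinductive approach to proving reachability properties in logically
constrained term rewriting systems.
In \emph{IJCAR}, 2018. arXiv:1804.08308.

\bibitem{CG15}
R.~Clouston and R.~Gor\'e.
Sequent calculus in the topos of trees.
In \emph{FoSSaCS}, 2015. arXiv:1501.03293.

\bibitem{Cook78}
S.~A. Cook.
Soundness and completeness of an axiom system for program verification.
\emph{SIAM Journal on Computing}, 7(1):70--90, 1978.

\bibitem{KN26}
M.~Kojima and N.~Nishida.
Abstract framework for all-path reachability analysis toward safety and liveness
verification (full version).
arXiv:2602.04641, 2026.

\bibitem{MP89}
Z.~Manna and A.~Pnueli.
Completing the temporal picture.
In \emph{ICALP}, LNCS 372, 1989.

\bibitem{MPR18}
B.~Moore, L.~Pe\~na and G.~Ro\c{s}u.
Program verification by coinduction.
In \emph{ESOP}, 2018.

\bibitem{Nak00}
H.~Nakano.
A modality for recursion.
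In \emph{LICS}, 2000.

\bibitem{RES10}
G.~Ro\c{s}u, C.~Ellison and W.~Schulte.
Matching logic: an alternative to Hoare/Floyd logic.
In \emph{AMAST}, 2010.

\bibitem{RS12}
G.~Ro\c{s}u and A.~\c{S}tef\u{a}nescu.
Checking reachability using matching logic.
In \emph{OOPSLA}, 2012.

\bibitem{RSCM13}
G.~Ro\c{s}u, A.~\c{S}tef\u{a}nescu, \c{S}.~Ciob\^ac\u{a} and B.~M. Moore.
One-path reachability logic.
In \emph{LICS}, pages 358--367, 2013.

\bibitem{RN19}
V.~Rusu and D.~Nowak.
(Co)inductive proof systems for compositional proofs in reachability logic.
arXiv:1909.01744, 2019.

\bibitem{APRL}
A.~\c{S}tef\u{a}nescu, \c{S}.~Ciob\^ac\u{a}, R.~Mereuta, B.~M. Moore,
G.~Ro\c{s}u and T.~F. \c{S}erb\u{a}nu\c{t}\u{a}.
All-path reachability logic.
\emph{Logical Methods in Computer Science}, 15(2):5:1--5:23, 2019.
arXiv:1810.10826.

\end{thebibliography}

\end{document}
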